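\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tH}{\tilde{\mathcal{H}}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\Flow}{\mathrm{Flow}}

\title{Shapley Flow Revisited:\\ A Basis-free Approach to the Uniqueness Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shapley Flow explains a prediction by distributing credit over the edges of a causal graph. Wang, Wiens and Lundberg showed that it is the only rule satisfying efficiency, linearity, dummy player and boundary consistency. Their proof expands each game in a basis and uses several inductions that move the boundary of explanation one node at a time. We give a simpler, self-contained proof of the same theorem, for all directed acyclic graphs and all order-dependent games. Uniqueness takes three equalities: we split a game into the marginal contributions of one edge and the remainder, and apply the axioms to the two parts. Existence follows from the fact that the open calls of a depth-first search lie on a path.
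\end{abstract}

\section{Introduction}

Explanations of a model seldom have a ground truth, so an attribution method is often justified by proving that no other method has certain desirable properties. Shapley Flow \citep{wang2021} is justified in this way. It credits the edges of a causal graph by averaging over depth-first searches, and it is characterized by four axioms modeled on those of \citet{shapley1953}.

As an example, take the OR of two inputs that both switch from $0$ to $1$, through edges $e_1$ and $e_2$. The output rises when the first of the two updates arrives. Now consider a second game, which pays $1$ only if that first update came through $e_2$. In the second game $e_1$ is a dummy, and in the difference of the two games $e_2$ is a dummy. So $e_2$ must receive the whole value of the second game, which is $1/2$ on average over the two orders. Its credit has been determined without any appeal to symmetry.

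The proof of \citet{wang2021} takes a longer route. For uniqueness, it introduces a carrier game for each coalition, proves that these games form a basis, and solves each of them. For existence, it shows that every boundary can be built by adding one node at a time. It then argues by induction along such sequences three times: once for boundary consistency, and once for each inclusion between searches and consistent histories.

We show that the argument in the example works on every graph, and that boundaries never need to be moved. Our contributions are these.
\begin{itemize}
\item We prove uniqueness with one split of the game, which also produces the formula for the solution.
\item We identify the consistent histories with the depth-first searches by a single comparison of their possible next steps.
\item We obtain boundary consistency from a telescoping identity that holds for each search separately.
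\end{itemize}
The theorem, the axioms and the algorithm are due to \citet{wang2021}. We contribute only the proof, which uses none of their intermediate results.

\section{Problem Setup \& Background}

We first recall the setting of \citet{wang2021}, including the conventions that they state only in their appendix.

\subsection{Graphs, Boundaries and Messages}\label{sec:setup}

Let $\mathcal{G}$ be a finite directed acyclic graph with one source $s$ and one sink $t\neq s$. If there are several sources, a new source is first attached above them. Each node other than $s$ computes a function of its parents, and $t$ holds the model's output. The goal is to explain $f(\boldsymbol{x})-f(\boldsymbol{x}')$, the change at $t$ when the source switches from a background value to a foreground value.

A \textbf{boundary} $\cB=(D,F)$ is a partition of the nodes with $s\in D$, $t\in F$, and no edge from $F$ to $D$. The part $F$ is treated as a black box. The \textit{players} of $\cB$ are the edges with tail in $D$, and $\cut(\cB)$ consists of the players with head in $F$. For a node $u\neq s$, let $\cB_u$ be the boundary whose black box consists of $u$ and its descendants. Every edge $(v,u)$ belongs to $\cut(\cB_u)$. In the finest boundary, $\cB^*=\cB_t$, every edge is a player.

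Changes travel as \textbf{messages}. At the start, one message is pending on each edge out of $s$. A step delivers one pending message. If the recipient lies in $D$, it updates its value and places a message on each of its outgoing edges.\footnote{A new message may queue behind an older one or replace it. Our proof covers both conventions, since the situation never arises in a boundary consistent history.} A \textit{coalition} of $\cB$ is the list of edges delivered in a sequence of steps, so an edge may occur in it several times. A \textit{history} is a coalition that leaves nothing pending. We write $[\,]$ for the empty list, $+$ for concatenation, and $S|_\cB$ for the list $S$ with the non-players of $\cB$ deleted. Since no edge returns from $F$ to $D$, every history $g$ of $\cB^*$ restricts to a history $g|_\cB$ of $\cB$.

\subsection{Attribution with Ordered Coalitions}

Games whose payoff depends on the order of arrival were studied by \citet{nowak1994}. They characterized the average marginal contribution by additivity, a null player axiom, and efficiency averaged over orders, without a symmetry axiom. Their games are those of the boundary $D=\{s\}$, where each player acts once and all orders are allowed. The theorem of \citet{wang2021} also handles repeated players, restricted orders and many boundaries at once. We know of no proof of it other than the original. Later edge attribution methods, such as those of \citet{singal2021} and \citet{sun2026}, define different values and rest on different axioms.

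The idea closest to ours is the decomposition of a game into one component per player, due to \citet{stern2019}. They sum a player's marginal contributions along a path of coalitions, and note that for coalitions given as sets the result generally depends on the path. They therefore define their components by an orthogonal projection; \citet{lim2021} represents these components as averages over random paths. We use the same sums. Our observation is that coalitions given as lists form a tree, so each sum is already a game, and that this game alone proves uniqueness.

\section{Proposed Approach: Component Games}

In this section we introduce the component of an edge, recall the games and the axioms, and state the theorem.

\subsection{Isolating One Edge: Intuition}

Follow a coalition $S=[i_1,\dots,i_m]$ step by step, and keep an account of the payoff changes that occur when an edge $e$ is delivered. For a payoff function $\nu$, the balance of this account is the \textbf{component}
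\begin{equation}\label{eq:component}
\nu^e(S)=\sum_{k:\;i_k=e}\Big(\nu([i_1,\dots,i_k])-\nu([i_1,\dots,i_{k-1}])\Big).
\end{equation}
Only $e$ can change $\nu^e$, and $e$ can never change $\nu-\nu^e$. The axioms will therefore give $e$ all of the first function and none of the second.

\subsection{Consistent histories and games}\label{sec:games}

A message that enters a black box reaches the output before anything else happens outside the box. Accordingly, we say that a coalition of $\cB^*$ \textit{respects} $\cB$ if it never delivers a player of $\cB$ while a message is pending in $F$ (\textit{i.e.}, on an edge with tail in $F$). An \textit{expansion} of a history $h$ of $\cB$ is a history $g$ of $\cB^*$ that respects $\cB$ and satisfies $g|_\cB=h$. The history $h$ is \textit{boundary consistent} if one of its expansions is, for every boundary, an expansion of some history of that boundary. Because restrictions of histories are histories, the set of consistent histories of $\cB$ is
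\begin{equation}\label{eq:consistent}
\tH_\cB=\{\,g|_\cB : g \text{ is a history of $\cB^*$ that respects every boundary}\,\}.
\end{equation}
The prefixes of these histories are the \textit{consistent coalitions}.

A \textbf{game} at $\cB$ is any real function $\nu$ on the coalitions of $\cB$ such that $\nu(S+[i])=\nu(S)$ whenever $i\notin\cut(\cB)$; only the cut feeds the black box. One may equally take the domain to be the consistent coalitions, with no change to the proof.

Boundary consistency compares games that describe the same system, a relation left implicit by \citet{wang2021}. We call a game $\nu$ at $\cB$ a \textit{view} of a game $\nu_*$ at $\cB^*$ if
\begin{equation}\label{eq:view}
\nu(S|_\cB)=\nu_*(S)\quad\text{for every consistent coalition $S$ of $\cB^*$ with nothing pending in $F$.}
\end{equation}
This covers the games defined by a model. There, $\nu$ is the output of $F$ on the latest values delivered across the cut, with background values on edges not yet delivered, and $\nu_*$ is the value of $t$. If nothing is pending in $F$, each node of $F$ has received the current values of its parents in $F$, which gives \eqref{eq:view}. At the end of a history every node has received the current values of all its parents. So these games have $\nu(h)=f(\boldsymbol{x})$ for every history $h$, and $\nu([\,])=f(\boldsymbol{x}')$.

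\subsection{Axioms}

A \textit{rule} $\phi$ assigns a number $\phi_\nu(e)$ to every boundary $\cB$, game $\nu$ at $\cB$, and edge $e\in\cut(\cB)$. We write $\avg$ for the uniform average over a finite set.
\begin{itemize}
\item Boundary consistency: if $\nu_1$ at $\cB_1$ and $\nu_2$ at $\cB_2$ are views of the same game, then $\phi_{\nu_1}(e)=\phi_{\nu_2}(e)$ for all $e\in\cut(\cB_1)\cap\cut(\cB_2)$.
\item Efficiency: $\sum_{e\in\cut(\cB)}\phi_\nu(e)=\avg_{h\in\tH_\cB}\nu(h)-\nu([\,])$. For a model, the right side is $f(\boldsymbol{x})-f(\boldsymbol{x}')$.
\item Linearity: $\phi_{\alpha\nu+\beta\mu}=\alpha\phi_\nu+\beta\phi_\mu$ for all games $\nu,\mu$ at $\cB$ and all reals $\alpha,\beta$.
\item Dummy player: $\phi_\nu(e)=0$ if $\nu(S+[e])=\nu(S)$ whenever $S+[e]$ is a consistent coalition.
\end{itemize}

\subsection{The axioms single out Shapley Flow}

\textbf{Description}: A \textit{search} at $\cB$ begins with a call on $s$. A call on a node of $D$ chooses an order for the node's outgoing edges. It takes each edge in turn, appends the edge to a list, and makes a call on the edge's head. A call on a node of $F$ returns at once. As in Algorithm~1 of \citet{wang2021}, the order is chosen afresh in every call. Let $\Pi_\cB$ be the set of lists produced, and let $\Pi=\Pi_{\cB^*}$. Whenever the search enters $F$, the change in payoff is credited to every edge on the current path from $s$. Shapley Flow averages these credits over all searches.

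\medskip\noindent
\textbf{Formulae}: For a game $\nu_*$ on the whole graph, let $c_g(e)$ be the total credit of an edge $e$ in the search $g\in\Pi$. The Shapley Flow of $e$ is
\[
\Flow_{\nu_*}(e)=\avg_{g\in\Pi}c_g(e).
\]
For a game $\nu$ at any boundary $\cB$, a cut edge is credited exactly with the changes at its own deliveries. So Shapley Flow, regarded as a rule, is
\begin{equation}\label{eq:rule}
\Phi_\nu(e)=\avg_{h\in\Pi_\cB}\nu^e(h),\qquad e\in\cut(\cB).
\end{equation}

\begin{theorem}[\citealp{wang2021}]
The rule $\Phi$ satisfies the four axioms, and no other rule does. If $\nu$ at $\cB$ is a view of $\nu_*$, then $\Phi_\nu(e)=\Flow_{\nu_*}(e)$ for all $e\in\cut(\cB)$.
\end{theorem}

Every edge lies in some cut, so for a model the axioms determine the credit of every edge of the graph. The complete proof is in \textbf{Appendix~\ref{sec:proof}}.

\section{A Worked Example}

As a sanity check, take edges $a\colon s\to t$ and $d\colon s\to u$, and two parallel edges $b,c\colon u\to t$. The source switches from $0$ to $1$, the node $u$ copies its input, and $t$ outputs the AND of its three inputs.

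\medskip\noindent
\textbf{The consistent histories are the searches.} The boundary $\cB^*$ has eight histories. Four of them deliver $a$ while a message out of $u$ is pending, and so fail to respect $\cB_u$. The other four are $adbc$, $adcb$, $dbca$ and $dcba$, which are the four searches.

\medskip\noindent
\textbf{The boundaries agree.} The output changes only at the last step, so $a,b,c,d$ receive $\frac12,\frac14,\frac14,\frac12$. At $\cB_u$ the histories are $ad$ and $da$, each the restriction of two searches, and $a$ and $d$ again receive $\frac12$ each. Averaging over all eight histories would instead give $a$ the credit $\frac14$.

\section{Discussion and Conclusion}

The characterization of Shapley Flow needs neither a basis of games nor an induction over boundaries. The uniqueness argument uses only additivity, dummy player and efficiency. It applies unchanged to any nonempty finite family of histories, and in particular gives uniqueness in the theorem of \citet{nowak1994}. The graph matters only for existence.

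The proof also shows why the theorem must range over order-dependent games, as it does in \citet{wang2021}. The component $\nu^e$ may depend on the order even when $\nu$ does not, as in the OR example. If the axioms were imposed only on games defined by models, then the credits of any one fixed search would satisfy them all, by \eqref{eq:telescope} and \eqref{eq:pathwise} below. It is the uniform average in the efficiency axiom that makes Shapley Flow weight all searches equally.

\appendix

\section{Proof of the theorem}\label{sec:proof}

\subsection{No two rules satisfy the axioms}

\begin{proof}
Let $\phi$ satisfy the axioms, let $\nu$ be a game at $\cB$, and let $e\in\cut(\cB)$. By \eqref{eq:component}, $\nu^e$ is a game with $\nu^e([\,])=0$ in which every cut edge other than $e$ is a dummy, and $e$ is a dummy in $\nu-\nu^e$. Hence
\[
\phi_\nu(e)\;=\;\phi_{\nu^e}(e)\;=\;\sum_{i\in\cut(\cB)}\phi_{\nu^e}(i)\;=\;\avg_{h\in\tH_\cB}\nu^e(h).
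\]
The first equality uses \textit{linearity} and \textit{dummy player}, the second \textit{dummy player}, and the third \textit{efficiency}. The last expression does not depend on $\phi$.
\end{proof}

\subsection{The rule $\Phi$ meets every axiom}

\begin{proof}
We establish two facts about searches and then verify the axioms. Throughout, we use the following description of a search at $\cB^*$. The open calls lie on a directed path from $s$, and the pending messages lie exactly on the edges that these calls have yet to take.

\begin{itemize}
\item \textit{Restriction maps $\Pi$ onto $\Pi_\cB$ with fibers of equal size.} A search at $\cB$ chooses one order for each path from $s$ that ends in $D$, and different choices give different lists. So $\Pi_\cB$ is a Cartesian product indexed by these paths. A call on a node of $F$ never leads back to $D$, so $g\mapsto g|_\cB$ simply erases the edges taken within such calls. It is therefore the projection of the product $\Pi$ onto the factors that make up $\Pi_\cB$.

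\item \textit{$\tH_\cB=\Pi_\cB$.} Let $S$ be a prefix of a search at $\cB^*$ with some message pending. Let $u$ be the last node on the path of open calls that has a pending outgoing edge. The possible next steps of the search are exactly the pending edges out of $u$.

Each such step respects every boundary $(D,F)$: if $u\in D$, then the whole path up to $u$ lies in $D$, so nothing is pending in $F$. Any other pending edge leaves a proper ancestor of $u$, so delivering it fails to respect $\cB_u$.

By induction on length, the coalitions of $\cB^*$ that respect every boundary are thus exactly the prefixes of searches, and the histories among them form $\Pi$. The claim follows from \eqref{eq:consistent} and the first bullet.

\item \textit{Efficiency, linearity and dummy player.} We now have $\Phi_\nu(e)=\avg_{h\in\tH_\cB}\nu^e(h)$. This is linear in $\nu$. It vanishes when $e$ is a dummy, since then every term of $\nu^e(h)$ vanishes. Only cut edges change $\nu$, so
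\begin{equation}\label{eq:telescope}
\sum_{e\in\cut(\cB)}\nu^e(h)=\nu(h)-\nu([\,]),
\end{equation}
and averaging over $h\in\tH_\cB$ gives efficiency.

\item \textit{Boundary consistency.} Let $\nu$ at $\cB$ be a view of $\nu_*$, let $e=(v,w)\in\cut(\cB)$, and let $g\in\Pi$. Consider one traversal of $e$ in $g$. Let $S$ be the prefix just before it, and let $S'$ be the prefix when the resulting call on $w$ returns. Between these moments $e$ stays on the current path, so its credits telescope to $\nu_*(S')-\nu_*(S)$.

At both moments the open calls lie on a path from $s$ to $v\in D$, so nothing is pending in $F$. Also $S'|_\cB=S|_\cB+[e]$. By \eqref{eq:view}, the credit for this traversal equals $\nu(S|_\cB+[e])-\nu(S|_\cB)$. Summing over the traversals of $e$ gives
\begin{equation}\label{eq:pathwise}
c_g(e)=\nu^e(g|_\cB).
\end{equation}
Averaging over $g\in\Pi$ and using the first bullet, we obtain $\Flow_{\nu_*}(e)=\Phi_\nu(e)$. This is the last assertion of the theorem. Its left side does not depend on $\cB$, so $\Phi$ is boundary consistent. \qedhere
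\end{itemize}
\end{proof}

\end{document}
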